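\documentclass[leqno,12pt]{article}
\usepackage{amsmath,amssymb,latexsym}
\usepackage[margin=1.2in]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exa}[thm]{Example}
\newtheorem{alg}[thm]{Algorithm}
\numberwithin{equation}{section}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\pf}{\noindent{\bf Proof\ \ }}
\newcommand{\finpf}{\hfill$\Box$\par\medskip}
\newcommand{\R}{{\mathbf R}}
\newcommand{\Z}{{\mathbf Z}}
\newcommand{\X}{{\mathbf X}}
\newcommand{\M}{{\mathcal M}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\Ct}{{\mathcal C}^{(2)}}
\newcommand{\e}{\epsilon}

\begin{document}
\title{Restarted Goldstein subgradient descent:\\ stalling, curvature, and an optimal schedule}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Interpolated Normalized Gradient Descent (INGD), restarted with shrinking step sizes, often appears to converge linearly on nonsmooth objectives. Lewis and Pirani asked whether a strong growth condition, the absence of Goldstein flat directions, guarantees its fast convergence. It does not: on a strongly convex piecewise quadratic in four variables, every restart schedule needs polynomially many subgradient calls. For the customary geometric schedule, speed depends on curvature, and their motivating example lies exactly at the threshold. With high probability the method converges linearly on it, and stalls on every larger multiple of it. We then repair the schedule. Near a minimizer with typical structure, alternating long and short step sizes achieves accuracy $\Delta$ in $O(\log^2(1/\Delta))$ expected calls, independently of the dimension. On the class that we consider, no randomized method does better, even for strongly convex objectives.
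\end{abstract}

\noindent{\bf Key words:} Lipschitz minimization, Goldstein subgradients, restarts, linear convergence, oracle complexity
\medskip

\noindent{\bf AMS Subject Classification:} 90C56, 49J52, 65Y20, 90C60

\section{Introduction: restarts and fast convergence}
Consider a locally Lipschitz function $f$ on a Euclidean space $\X$, with a strict local minimizer $\bar x$. A method that achieves objective error $\Delta$ in $O(\log(1/\Delta))$ subgradient calls converges {\em linearly}. If some power of the logarithm suffices, it converges {\em nearly linearly}.

A {\em Goldstein subgradient} of radius $\delta$ at $x$ is a convex combination of Clarke subgradients at points of the closed ball $B_\delta(x)$ \cite{goldstein}. The INGD method \cite{mit,ddlpy} takes steps of length $\delta$ until it finds such a vector of norm at most a tolerance $\e$. Its known guarantees are polynomial in $1/\delta$ and $1/\e$. However, Lewis and Pirani \cite{lp} report that restarting with $\delta=\e=10^{-r}$, for $r=1,2,\ldots$, usually gives linear convergence in experiments. Their illustration is the following.

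\begin{exa}[{\cite[Example 1.3]{lp}}] \label{example}
{\rm The function on $\R^2$ defined by
\[
f(u,v) ~=~ u^2+2|u^2-v| ~=~ \max\{3u^2-2v,~-u^2+2v\}
\]
is nonsmooth and nonconvex, and has its minimizer at the origin.}
\end{exa}

As a possible explanation, they study a growth condition of Kong and Lewis \cite{kl}:
\begin{equation} \label{growth}
\parbox{0.8\textwidth}{For some $\alpha>0$, if a point $x$ near $\bar x$ has a Goldstein subgradient of radius $\delta$ and norm at most $\delta$, then $\delta \ge \alpha|x-\bar x|$.}
\end{equation}
In their terminology, $f$ is {\em not Goldstein flat} at $\bar x$. This property implies {\em quadratic growth}: $f(x)-f(\bar x)$ is at least a positive multiple of $|x-\bar x|^2$ near $\bar x$. They verify (\ref{growth}) for several classes of piecewise $\Ct$ functions, and leave open whether it makes INGD fast. We answer that question, and then show how to make the method fast.

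\subsection*{Contributions}
Theorem \ref{never} gives a negative answer. It exhibits a strongly convex piecewise quadratic, satisfying (\ref{growth}), on which no restart schedule, even an adaptive one, has a nearly linear local guarantee.

That example is degenerate, but the geometric schedule also fails on nondegenerate problems. On the maximum of two smooth functions, it converges linearly when the ratio $\e/\delta$ dominates the curvature (Theorem \ref{linear}), yet for each ratio it stalls on an open set of such problems (Theorem \ref{stall}). For multiples $\beta f$ of Example \ref{example}, the transition occurs exactly at $\beta=1$ (Theorem \ref{threshold}).

Our final two results concern the ``typical'' minimizers of Davis and Jiang \cite{dj}, which include those of generic semi-algebraic functions. We leave INGD unchanged, and insert a run with step size $\delta^2$ before each run with step size $\delta$. The resulting method needs $O(\log^2(1/\Delta))$ expected calls (Theorem \ref{upper}). The constants involve first- and second-order bounds on the problem, but not the dimension. Under those bounds, the exponent $2$ is optimal among all randomized methods (Theorem \ref{lower}).

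The closest earlier work is \cite{dj}, whose Normal Tangent Descent method has the dimension-free complexity $O(\log^3(1/\Delta))$. That method uses two inner procedures and a line search. Unlike ours, it needs no parameter to be chosen sufficiently large. Two ideas in Section \ref{sec-alt} come from \cite{dj}: the separate normal and tangential scales, and the geometric decay of the normal part of a Goldstein subgradient. The rates in \cite{kl} assume an oracle for shortest Goldstein subgradients, and those in \cite{gebken} concern abstract sequences of approximately stationary points. Bundle-level methods converge linearly on convex piecewise smooth functions with quadratic growth, at rates depending on the number of pieces \cite{zs,lz}. We know of no earlier linear or nearly linear guarantee for INGD itself.

\subsection*{Organization}
Section \ref{sec-method} specifies the method, and Section \ref{sec-never} presents the counterexample. Section \ref{sec-ridge} studies geometric restarts, deferring one proof to the appendix. Section \ref{sec-alt} analyzes the alternating schedule, and Section \ref{sec-lower} proves its optimality.

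\section{Searches, steps and restarts} \label{sec-method}
All our statements about INGD refer to the following version, in which $\partial f$ denotes the Clarke subdifferential.

\begin{alg}[INGD from $x$, with step size $\delta$ and tolerance $\e$] \mbox{}
{\rm
\begin{enumerate}
\item Obtain a subgradient $m\in\partial f(x)$.
\item If $|m|\le\e$, stop. Otherwise set $d=-m/|m|$.
\item If $f(x+\delta d)<f(x)-\frac14\delta|m|$, take the {\em step} $x\leftarrow x+\delta d$ and go to line 1.
\item Draw $t$ uniformly from $[0,1]$ and obtain a {\em sample} $g\in\partial f(x+t\delta d)$. Replace $m$ by the shortest vector $m^+$ in the segment $[m,g]$, and go to line 2.
\end{enumerate}}
\end{alg}

The minimization in line 4 follows \cite{ddlpy}. The original version \cite{mit} instead gives $g$ a weight of order $|m|^2$, so it needs order $1/\e$ samples just to shorten a unit vector to length $\e$.

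We call one execution a {\em run}, and the work done at one point $x$ a {\em search}. We count subgradient calls, the number of function evaluations being of no larger order. We assume that the oracle is measurable and satisfies
\[
\delta\,\E\ip{g}{d} ~=~ f(x+\delta d)-f(x),
\]
where $\E$ denotes expectation over $t$, given the past. The oracle of \cite{mit} has this property by design, and every subgradient oracle has it if $f$ is convex or semi-algebraic \cite{ddkl}. For the finite maxima in Sections \ref{sec-never} and \ref{sec-ridge}, the oracle returns the gradient of any active piece. The following argument is from \cite{mit}.

\begin{lem} \label{basic}
For any sample, the quantity $a=\ip{m}{m-g}$ satisfies
\begin{equation} \label{mean}
\E a ~=~ |m|^2+\frac{|m|}{\delta}\big(f(x+\delta d)-f(x)\big) ~\ge~ \frac34|m|^2 .
\end{equation}
If all subgradients have norm at most $L$, then from any moment in a search, the expected number of further samples that it draws while $|m|>s$ is at most $8(L/s)^4$.
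\end{lem}

\pf
Inequality (\ref{mean}) holds because the test in line 3 failed. Giving $g$ the weight $a_+/(4L^2)$, where $a_+=\max\{a,0\}$, shows $|m^+|^2\le|m|^2-a_+^2/(4L^2)$. While $|m|>s$, each sample thus lowers $|m|^2\le L^2$ by at least $s^4/(8L^2)$ in expectation.
\finpf

The method never increases $f$. Under quadratic growth, if $|x_0-\bar x|$ and all step sizes are at most a small number $\delta_0$, then by induction all points visited lie within $O(\sqrt{\delta_0})$ of $\bar x$. We use this fact without further comment.

\section{Strong growth does not suffice} \label{sec-never}
Repeated minimization over segments can zigzag when its target lies on the boundary of a polytope \cite{canon}. We force this behavior with the function
\begin{equation} \label{bad}
f(x) ~=~ \tfrac12|x|^2+\max\{4v,~-4v,~8v+w_1,~-8v+w_2\},
\end{equation}
for $x=(u,v,w_1,w_2)\in\R^4$. It is strongly convex and piecewise linear-quadratic, and at its minimizer $0$ the four gradients are affinely independent. Condition (\ref{growth}) therefore follows from any one of \cite[Proposition 3.2, Theorem 4.6, Theorem 7.2]{lp}.

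\begin{thm}[Every schedule is slow] \label{never}
For small $\sigma>0$, let $K=\lfloor\sigma^{-1/10}\rfloor$. Apply INGD to the function (\ref{bad}), starting within distance $\sigma^2$ of $(\sigma,0,0,0)$. Allow $\delta$ and $\e$ to be chosen adaptively before each search, and allow any search to be abandoned. With probability at least $1-1/K$, the iterate after $K$ calls satisfies $f(x)>\sigma^2/4$.
\end{thm}

Thus any complexity bound valid throughout a neighborhood of the minimizer is at least of order $\Delta^{-1/20}$.
\medskip

\pf
With the stated probability, the first $K$ draws all satisfy $t\ge K^{-2}$. Assume this event. Initially $f\le10\sigma^2$, so every iterate has norm at most $5\sigma$. A search that produces a step thus has $\delta\le10\sigma$. Each gradient that it meets has the form $b+y$, where $y$ is the point sampled, $|y|\le15\sigma$, and $b$ is the gradient of one of the four linear pieces. Call the first two pieces {\em pure} and the others {\em mixed}.

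Consider such a search, and call its first sample whose $v$-component has the opposite sign to that of $m$ the {\em crossing}. Before the crossing, $m$ is a convex combination of gradients of a single piece, so $|m|\ge3$. Indeed, on a segment joining pure and mixed gradients of the same sign, the shortest vector is the pure endpoint. Call the search, and its step, {\em pure} if it has a crossing at which both $m$ and $g$ come from pure pieces.

We claim that every other step has $|m|\ge1/(16K)$. We can suppose that a crossing occurs. Let $s$ be the sum of the two $w$-components of $m$. Immediately after the crossing we have $|m|\le1$ and $s\ge\frac14$, since as $\sigma\to0$ the pair $(|m|,s)$ approaches either $(4/\sqrt{145},48/145)$ or $(1/\sqrt2,1)$. This update, and each later one that changes $m$, leaves $\ip{g}{m}=|m|^2$. Hence
\[
4|m_v| ~\le~ |m|^2+|m|+15\sigma|m|,
\]
so $|m_v|\le0.6|m|$. Since $|m_u|\le15\sigma$ and each $w$-component is at least $-15\sigma$, we deduce $0.4|m|\le s+75\sigma$.

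Suppose that $s\ge125\sigma$, so that $|m|\le4s$. The next sample receives a weight
\[
\tau ~\le~ \frac{|m|}{|g-m|} ~\le~ \min\{\tfrac12,2s\},
\]
and its $w$-components have sum at least $-30\sigma\ge-s/4$. Thus $s^+\ge(1-\frac54\tau)s$, and so $1/s^+\le1/s+7$. By induction, $s\ge1/(11K)\ge125\sigma$ throughout the first $K$ calls. The claim follows, because $|m|\ge s/\sqrt2$. The descent test now shows that the steps that are not pure have total length at most $640K\sigma^2$.

Let a prime denote the last three components of a vector, and set $W=700K\sigma^2$. We prove by induction that $|x'|\le W$ and $u\ge\frac34\sigma$. Consider a pure search from such a point. Its first direction has $|d_v|\ge0.99$ and $|d_w|\le0.13$. If its first draw had $t\delta\ge4W$, then the point $y=x+t\delta d$ would have $|y_v|>|y_w|$, with $y_v$ opposite in sign to $m_v$. That sample would be a mixed crossing. Consequently
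\[
\delta ~\le~ 4K^2W ~=~ O(K^3\sigma^2).
\]
At a pure crossing, the midpoint of $[m,g]$ lies in $B_\delta(x)$. The final vector $m$ therefore satisfies $|m|\le|x|+\delta$. Since also $m_u\ge u-\delta\ge\sigma/2$, we obtain
\[
|m'|^2\le W^2+20\sigma\delta \qquad\mbox{and hence}\qquad |d'|=O(K^{3/2}\sigma^{1/2}).
\]
The pure steps thus have total length $O(K^4\sigma^2)=o(\sigma)$, and they change $x'$ by a total of $O(K^{11/2}\sigma^{5/2})=o(K\sigma^2)$. Together with the bound on the other steps, this completes the induction. Finally, $f(x)\ge u^2/2>\sigma^2/4$.
\finpf

\section{Geometric restarts and curvature} \label{sec-ridge}
In example (\ref{bad}), zero lies on the relative boundary of the subdifferential. We next turn to the simplest nondegenerate setting.

\begin{defn}
{\rm The function $f=\max\{f_1,f_2\}$ is a {\em ridge} at $\bar x$ if it grows quadratically there, the functions $f_i$ are $\Ct$-smooth with equal values and distinct gradients at $\bar x$, and $\lambda_1\nabla f_1(\bar x)+\lambda_2\nabla f_2(\bar x)=0$ for some $\lambda_1,\lambda_2>0$ with sum one.}
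\end{defn}

We normalize so that $\bar x=0$ and $f(0)=0$. By {\em geometric restarts with ratio $\rho$} we mean successive runs, for $r=0,1,\ldots$, with step size $\delta_r=10^{-r}\delta_0$ and tolerance $\rho\delta_r$, starting from a point $x_0\in B_{\delta_0}(0)$. Ridges satisfy (\ref{growth}), by \cite[Theorem 3.1]{lp}, so for small $\delta_0$, run $r$ begins and ends at points of norm $O(\delta_r)$.

The {\em crossing} in a search is now its first sample from the piece not used in line 1. We call a step {\em tangential} if its search had a crossing, and {\em normal} otherwise. Before the crossing, $|m|$ is bounded away from zero. Each normal step therefore lowers $f$ by at least a fixed multiple of $\delta$, so each run contains $O(1)$ normal steps.

\begin{thm}[Linear convergence] \label{linear}
Consider a ridge, and a ratio satisfying $\rho>2\max_i\|\nabla^2f_i(0)\|$. For small $\delta_0$, the expected number of calls in each run is bounded by a constant. Geometric restarts thus achieve error $\Delta$ in $O(\log(1/\Delta))$ expected calls.
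\end{thm}

\pf
Near $0$, both gradients are Lipschitz with constant $\Lambda=\rho/2$. At a crossing, $m$ and $g$ are nearly opposite in direction, so $m^+$ lies strictly between them, and $\ip{m}{m^+}=\ip{g}{m^+}=|m^+|^2$. One of the vectors $m,g$ is within $\Lambda\delta$ of $\nabla f_1(x)$, and the other is within $\Lambda\delta$ of $\nabla f_2(x)$. Unless the run stops, we have $|m^+|>2\Lambda\delta$, and the next direction satisfies
\[
\big|f_i(x+\delta d)-f_i(x)+\delta|m^+|\big| ~\le~ \tfrac32\Lambda\delta^2 ~<~ \tfrac34\delta|m^+| \qquad (i=1,2).
\]
Thus a crossing ends its search, and by Lemma \ref{basic} each search has bounded expected cost. Moreover, a tangential step lowers both $f_i$ by at least $\rho\delta^2/4$, and changes $f_1-f_2$ by at most $3\Lambda\delta^2$.

By quadratic growth, for large $\gamma$ the augmented Lagrangian
\[
\Phi ~=~ \lambda_1f_1+\lambda_2f_2+\gamma(f_1-f_2)^2
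\]
has zero gradient and positive definite Hessian at $0$. Since $f_1-f_2=O(\sqrt{\delta_0})$, each tangential step lowers $\Phi$ by at least $\rho\delta^2/8$. A run begins with $\Phi=O(\delta^2)$, and each of its $O(1)$ normal steps raises the Lipschitz function $\sqrt\Phi$ by $O(\delta)$. It therefore contains $O(1)$ tangential steps.
\finpf

Some restriction on $\rho$ is essential. Consider a ridge in the plane, with orthonormal coordinates $x=(u,v)$ such that $\nabla f_i(0)=(0,b_i)$. Define
\[
H ~=~ \frac{\partial^2(\lambda_1f_1+\lambda_2f_2)}{\partial u^2}(0) ~>~ 0
\qquad\mbox{and}\qquad
\mu ~=~ \max_i\Big|\frac{\partial^2f_i}{\partial u\,\partial v}(0)\Big| .
\]
We show that, for a long time, $u$ is essentially confined to a lattice. The run cannot stop unless that lattice comes close to zero.

\begin{lem} \label{lattice}
Given $R,\gamma>0$, there exists $c\in(0,1)$ such that, for all small $\delta$, any run beginning at $(u_0,v_0)\in B_{R\delta}(0)$ has the following properties during its first $c/\delta$ calls, whatever the draws.
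\begin{enumerate}
\item[{\rm (i)}] The coordinate $u$ stays within $\gamma\delta$ of the set $u_0+\delta\Z$.
\item[{\rm (ii)}] In each search, after the crossing, $\big||m|-H|u|\big|\le(\mu+\gamma)\delta$.
\end{enumerate}
\end{lem}

\pf
Let $S=(\mu+\gamma)/H$. We prove simultaneously, by induction, that $|u|\le(R+S+3)\delta$. The implicit constants below do not depend on $c$. By quadratic growth,
\[
|v|=O(f(x)+|x|^2)=O(f(x))=O(\delta),
\]
so every gradient in the current search has the form $(0,b_i)+O(\delta)$.

Before the crossing, $d=(0,\pm1)+O(\delta)$ with a fixed sign, so a normal step changes $u$ by $O(\delta^2)$. If a crossing occurs, then the sampled segment meets the curve $f_1=f_2$, at a point with second coordinate $O(\delta^2)$. All points used so far in the search therefore have first coordinate $u+O(\delta^2)$, and second coordinate of size at most $\delta+O(\delta^2)$. The crossing combines the two pieces with weights $\lambda_i+O(\delta)$, and Taylor expansion gives
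\begin{equation} \label{mu}
|m|=O(\delta), \qquad |m_u-Hu|\le\mu\delta+o(\delta).
\end{equation}
This update, and each later one that changes $m$, makes $m^+$ orthogonal to $g-m$. That vector has first component $O(\delta)$, and second component bounded away from zero. Hence, from now on, $|m_v|=O(\delta|m_u|)$. Each further sample thus has $\ip{m}{m-g}=O(\delta^2)$, receives weight $O(\delta^2)$, and changes $m_u$ by $O(\delta^3)$. Consequently (\ref{mu}) persists for $1/\delta$ samples, proving (ii).

A tangential step changes $u$ by $-\delta\,{\rm sgn}(m_u)+O(\delta^2)$. The errors in all the steps total $O(c\delta)$, which is at most $\min\{\gamma,1\}\delta$ for small $c$, proving (i). Finally, a tangential step from $|u|>(S+1)\delta$ decreases $|u|$, and any other ends with $|u|\le(S+2)\delta$. This completes the induction.
\finpf

\begin{thm}[Stalling] \label{stall}
Suppose that a planar ridge satisfies $H>2(\rho+\mu)$. For each $p<1$ there exists $c>0$ with the following property. For all small $\delta_0$, from a fraction at least $p$ of the starting points in $B_{\delta_0}(0)$, geometric restarts still have error at least $c\delta_0^2$ after $c/\delta_0$ calls, whatever the draws.
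\end{thm}

\pf
Fix $\theta$ with $(\rho+\mu)/H<\theta<\frac12$. For almost every real $\eta$, the numbers $10^r\eta$ are dense modulo one. Hence there exists $n$, independent of $\delta_0$, such that a fraction at least $p$ of the starting points $(u_0,v_0)$ satisfy ${\rm dist}(u_0/\delta_r,\Z)>\theta$ for some $r\le n$. Fix such a point and index.

Apply Lemma \ref{lattice} with small $\gamma$ to runs $0,\ldots,r$. During these runs, and within the first $c/\delta_0$ calls, $u$ stays within $2\gamma\delta_0$ of $u_0+\delta_r\Z$. Thus
\[
H|u| ~\ge~ H(\theta-2\cdot10^n\gamma)\delta_r ~>~ (\rho+\mu+\gamma)\delta_r .
\]
By part (ii) of the lemma, run $r$ cannot stop in this time. Quadratic growth gives the error bound, after we reduce $c$.
\finpf

The hypothesis survives small $\Ct$ perturbations of $f_1$ and $f_2$, so genericity cannot exclude stalling. For Example \ref{example} we can locate the transition exactly. We write $x_k$ for the iterate after $k$ calls.

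\begin{thm}[The threshold] \label{threshold}
Apply geometric restarts with $\e=\delta$ to the function $\beta f$, where $\beta>0$ and $f$ is as in Example \ref{example}.
\begin{enumerate}
\item[{\rm (i)}] Suppose that $\beta\le1$ and $x_0$ is uniformly distributed on $B_{\delta_0}(0)$. With probability tending to one as $\delta_0\downarrow0$, we have $\limsup_k f(x_k)^{1/k}<1$.
\item[{\rm (ii)}] If $\beta>1$, then the method stalls, in the sense of Theorem \ref{stall}.
\item[{\rm (iii)}] Suppose that $\beta>11/2$ and $\delta_0$ is small. From every starting point in $B_{\delta_0}(0)$ with $u_0\ne0$, almost surely $\limsup_k k^2f(x_k)>0$.
\end{enumerate}
\end{thm}

\pf
Equivalently, we apply the method to $f$ with ratio $\rho=1/\beta$. Since $H=2$ and $\mu=0$, part (ii) follows from Theorem \ref{stall}. Part (i) is proved in Appendix \ref{app}.

For (iii), write $\nabla f_i=(A_iu,b_i)$, with $(A_1,b_1)=(6,-2)$ and $(A_2,b_2)=(-2,2)$. We first show that, almost surely, $u$ never vanishes. Before a crossing, induction gives $m_u=A_iu(1+O(\delta))$. Thus $d_u\ne0$, and a normal step multiplies $u$ by $1+O(\delta)$. From the crossing onward, each new direction is orthogonal to $g-m$. For either piece, the second component of $g-m$ is nonzero and independent of $t$, while the first is a nonconstant affine function of $t$. The new $d_u$ therefore almost surely avoids the two values $0$ and $-u/\delta$.

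Choose $\gamma\le\rho/4$ with $\frac{11}{2}(\rho+\gamma)+\gamma<1$, and take $c$ from Lemma \ref{lattice}. We claim that, almost surely on the event $k^2f(x_k)\to0$, every late run stops within $c/\delta$ calls. After half that many calls we have $f=o(\delta^2)$. No further step is then possible, and $u=o(\delta)$, so by Lemma \ref{lattice}(ii) a crossing stops the run. By Lemma \ref{basic} and Markov's inequality, the probability that the current search uses the remaining calls without a crossing is $O(\delta)$. The claim follows from the Borel--Cantelli lemma.

Let $\eta_r$ be the value of $u/\delta_r$ at the end of run $r$. For large $r$, Lemma \ref{lattice} shows that $|\eta_r|\le(\rho+\gamma)/2$, and that $\eta_{r+1}-10\eta_r$ is within $\gamma$ of an integer. By the choice of $\gamma$, that integer is zero. Since $(\eta_r)$ is bounded, we deduce $|\eta_r|\le\gamma/9$. Every late run therefore stops at its first crossing, having taken only $O(1)$ normal steps. But then $u$ converges to a nonzero limit, contradicting $f(x_k)\to0$.
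\finpf

For maxima of three or more functions, we do not know whether geometric restarts with a large ratio converge nearly linearly. The next section avoids that question by changing the schedule.

\section{Alternating restarts} \label{sec-alt}
Consider a $\Ct$-manifold $\M$ containing $\bar x$, on which $f$ is $\Ct$-smooth. We denote the distance function by $d_\M$, the nearest-point map by $P$, and the Riemannian gradient by $\nabla_\M f$. The projections onto the tangent and normal spaces at $z\in\M$ are $T_z$ and $N_z$.

\begin{defn} \label{conditioned}
{\rm For $L\ge1$, the function $f$ is {\em $L$-conditioned} at $\bar x$ if, for some such manifold, $P$ is single-valued and $2$-Lipschitz on $B_{1/L}(\bar x)$, and all points $y\in\X$ and $z,z'\in\M$ in that ball and all $g\in\partial f(y)$ satisfy
\begin{enumerate}
\item[(i)] $|g|\le L$ and $f(y)-f(\bar x)\ge|y-\bar x|^2/L$;
\item[(ii)] $\ip{g}{y-P(y)}\ge d_\M(y)/L$;
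\item[(iii)] $|T_zg-\nabla_\M f(z)|\le L|y-z|$;
\item[(iv)] $f(z)-f(\bar x)\le L|z-\bar x|^2$ and $|\nabla_\M f(z)|\ge|z-\bar x|/L$;
\item[(v)] $\|T_z-T_{z'}\|\le L|z-z'|$ and $|N_z(z'-z)|\le L|z-z'|^2$.
\end{enumerate}}
\end{defn}

The substantive requirements are quadratic growth, the {\em aiming} condition (ii), and {\em strong (a)-regularity} (iii). The others then hold for large $L$, by smoothness. The typical functions of \cite[Section 3]{dj} are therefore $L$-conditioned for some $L$, as are the functions with robust growth in \cite{kl}. By \cite{dj}, examples include almost every linear perturbation of a locally Lipschitz semi-algebraic function, at each local minimizer. By \cite{kl}, they also include $\Ct$ max functions with affinely independent active gradients, strict complementarity and quadratic growth.

\begin{alg}[Alternating restarts, with parameters $\rho$ and $\delta_0$] \mbox{} \\
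{\rm In round $r=0,1,\ldots$, set $\delta_r=10^{-r}\delta_0$ and perform two runs of INGD:
\begin{enumerate}
\item a {\em short} run, with step size $\delta_r^2$ and tolerance $1/\rho$;
\item a {\em long} run, with step size $\delta_r$ and tolerance $\rho\delta_r$.
\end{enumerate}}
\end{alg}

In the rest of this section, $f$ is $L$-conditioned at $\bar x=0$, with $f(0)=0$. The words ``near'' and ``small'' refer to bounds depending only on $L$. The map $P$ is constant on each segment $[P(y),y]$, so aiming and Lebourg's mean value theorem give
\begin{equation} \label{sharp}
f(y) ~\ge~ f(P(y))+d_\M(y)/L ~\ge~ d_\M(y)/L \qquad\mbox{for $y$ near $0$.}
\end{equation}
The first lemma is a quantitative form of (\ref{growth}); compare \cite[Section 5]{kl}.

\begin{lem} \label{stop}
If a run with small step size $\delta$ and tolerance $\e\le1/(2L)$ stops at a point $x$ near $0$, then $d_\M(x)\le8L^2\delta$ and $|x|\le L\e+17L^4\delta$.
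\end{lem}

\pf
The map $y\mapsto y-P(y)$ is $3$-Lipschitz. By aiming, each subgradient $g$ at a point of $B_\delta(x)$ therefore satisfies
\[
\ip{g}{x-P(x)} ~\ge~ d_\M(x)/L-4L\delta .
\]
So does the final vector $m$, giving the first bound. For $z=P(x)$, conditions (iii) and (iv) show $|z|/L\le\e+L(\delta+d_\M(x))$, giving the second.
\finpf

The next lemma is the main estimate. Although $|m|$ may decrease very slowly, the normal part of $m$ contracts in mean square whenever $m$ is short and the descent test fails.

\begin{lem}[Fast searches] \label{fast}
Let $\rho\ge400L^5$ and $D\ge1$. Consider a search with small step size $\delta\le1/(LD)$ and tolerance $\rho\delta$, at a point $x$ near $0$ with $f(x)\le D\delta^2$. Its expected number of calls is $O(D^2\log(1/\delta))$, with a constant depending only on $L$.
\end{lem}

\pf
Set $z=P(x)$, $T=T_z$, $N=N_z$ and $\theta=4L/\rho\le1/(100L^4)$. By (\ref{sharp}), we have $d_\M(x)\le LD\delta^2\le\delta$, so every point used lies within $2\delta$ of $z$. Whenever we draw a sample we have $|m|>\rho\delta$, so condition (iii) gives
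\begin{equation} \label{tangent}
|T(g-m)| ~\le~ 4L\delta ~\le~ \theta|m| .
\end{equation}
Hence $a=\ip{m}{m-g}\le\theta|m|^2+2L|Nm|$. Comparison with (\ref{mean}) shows that a sample is drawn only if
\begin{equation} \label{floor}
|Nm| ~\ge~ |m|^2/(4L) ~\ge~ \delta^2 .
\end{equation}
In particular, $|Nd|>\rho\delta/(4L)\ge2L\delta$. By condition (v), the direction $d$ is then not tangent to $\M$ at any point of the segment $[x,x+\delta d]$. The sampled point thus almost surely lies outside $\M$, and aiming gives $|g|\ge1/L$.

We next need a second lower bound on $\E a$. The point $z'=P(x+\delta d)$ is within $2\delta$ of $z$, so condition (v) shows
\[
d_\M(x+\delta d) ~\ge~ |N(x+\delta d-z')| ~\ge~ \delta|Nd|-LD\delta^2-4L\delta^2 .
\]
Using (\ref{sharp}), both parts of (\ref{mean}), and $\delta<|m|/\rho$, we obtain
\[
\E a ~\ge~ |Nm|/L-(2D+4)\delta|m| ~\ge~ |Nm|/L-D\,\E a .
\]
The number $A=\E a_+$ therefore satisfies both $A\ge\frac34|m|^2$ and $A\ge|Nm|/(2DL)$.

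By Lemma \ref{basic}, the expected number of samples drawn while $|m|>1/(2L)$ is bounded. Thereafter, $1/(2L)\le|g-m|\le2L$, so
\[
m^+=m+\tau(g-m) \qquad\mbox{with}\qquad \tau=\frac{a_+}{|g-m|^2}\le1 .
\]
We have $|m^+|^2=|m|^2-\tau a_+$, while (\ref{tangent}) gives $|Tm^+|^2\ge|Tm|^2-2\tau\theta|m|^2$. Subtracting,
\[
|Nm^+|^2 ~\le~ |Nm|^2-\frac{a_+^2}{4L^2}+8L^2\theta|m|^2a_+ .
\]
Taking expectations and using the two bounds on $A$, we deduce
\[
\E|Nm^+|^2 ~\le~ |Nm|^2-\Big(\frac1{4L^2}-\frac{32L^2\theta}{3}\Big)A^2
~\le~ \Big(1-\frac1{32D^2L^4}\Big)|Nm|^2 .
\]
By (\ref{floor}) and Markov's inequality, the probability of more than $k$ such samples is at most $\delta^{-4}\exp(-k/(32D^2L^4))$. The result follows.
\finpf

\begin{thm}[Nearly linear convergence] \label{upper}
Given $L\ge1$ and $\rho\ge400L^5$, there exist constants $\bar\delta,C>0$, depending only on $L$ and $\rho$, with the following property. Suppose that $f$ is $L$-conditioned at $\bar x$ and $|x_0-\bar x|\le\delta_0\le\bar\delta$. Then round $r$ of alternating restarts ends with error at most $C\delta_r^2$, and the expected number of calls up to that moment is at most
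\[
C\Big(\frac1{\delta_0}+\log^2\frac1{\delta_r}\Big).
\]
\end{thm}

\pf
Implicit constants depend only on $L$ and $\rho$. By hypothesis if $r=0$, and otherwise by Lemma \ref{stop}, round $r$ begins with $|x|=O(\delta_r)$. Each step of the short run lowers $f$ by at least $1/(4\rho)$ times its length, so that run travels a distance at most $4\rho L|x|$. It therefore ends with $|x|=O(\delta_r)$, and also with $d_\M(x)\le8L^2\delta_r^2$, by Lemma \ref{stop}. At that moment,
\[
f(x) ~\le~ L|P(x)|^2+Ld_\M(x) ~\le~ D\delta_r^2
\]
for a constant $D\ge1$. The long run thus takes at most $4D/\rho$ steps, and by Lemma \ref{fast} its expected cost is $O(\log(1/\delta_r))$.

The short run of the next round takes at most $400\rho D$ steps, and that of round $0$ takes at most $4\rho L/\delta_0$. By Lemma \ref{basic}, each search in a short run has expected cost $O(1)$. Summing over the rounds completes the proof.
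\finpf

\section{Optimality of alternating restarts} \label{sec-lower}
A {\em local oracle} is one whose answer at a point depends only on the germ of $f$ there. For example, it might return the value and the whole subdifferential. We allow arbitrary measurable randomized methods, and count the output as a query.

\begin{thm}[Lower bound] \label{lower}
There is an absolute constant $L$ with the following property. Fix an integer $J\ge4$ and a number $\pi<1$, and let $\dim\X$ be sufficiently large. For every randomized method using a local oracle, there is a strongly convex semi-algebraic function $f\colon\X\to\R$, which is $L$-conditioned at a minimizer of norm at most $2\cdot4^{-J}$, such that with probability at least $\pi$, each of the first $J^2$ queries has error at least $400^{-J}/8$.
\end{thm}

For large $J$, Theorem \ref{upper} applies to these functions from the starting point $0$. The dimension-free local complexity of the class is therefore $\Theta(\log^2(1/\Delta))$, and restarted INGD attains it. The dimension in Theorem \ref{lower} grows with $J$, and the Hessians along $\M$, although uniformly bounded, share no modulus of continuity. We make no claim for fixed dimension, or for smaller classes that also bound third derivatives.

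The proof uses two standard devices: a chain of coordinates revealed one at a time \cite{ny,cdhs}, and a random rotation \cite{ws,cdhs}. Our chain has $J$ blocks of length $J$. Each block carries one tangent direction, which the subgradients hide until the whole block has been traversed.

Set $n=J^2$ and $\delta=4^{-J}$. For $p=(x,y)\in\R^n\times\R^n$, write $u_j=x_{jJ}$ for $1\le j\le J$, and set $u_0=y_0=\delta$. Let $W(p)$ be the vector of all the residuals
\[
w_i=x_i-\tfrac12x_{i+1}\quad(1\le i\le n,~J\nmid i),
\qquad
w'_i=y_i-\tfrac12y_{i-1}\quad(1\le i\le n).
\]
The linear part of $W$ differs from a matrix with orthonormal rows by a matrix of norm at most $\frac12$. Hence the affine space $\M_0=W^{-1}(0)$ satisfies $|W(p)|\ge\frac12d_{\M_0}(p)$. Define an even convex function $\psi$ by
\[
\psi(0)=\psi'(0)=0, \qquad \psi''(t)=\min\{1,(2-|t|/\delta)_+\}.
\]
Thus $\psi(t)=t^2/2$ for $|t|\le\delta$, and $|\psi'|\le2\delta$. Finally, define
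\[
F(p) ~=~ \frac12|p|^2+\sum_{j=1}^J\psi(u_j-u_{j-1})+16|W(p)|+\frac1J\sum_i|w_i| ,
\]
and let $E_k$ be the subspace on which $x_i=y_i=0$ for all $i>k$.

\begin{lem}[The chain] \label{chain}
If $0\le k<n$ and $p\in E_k$, then $\partial F(p)$ meets $E_{k+1}$.
\end{lem}

\pf
The residuals that are nonzero at $p$ involve only coordinates of index at most $k+1$. Thus every term of $F$ except the second has a subgradient in $E_{k+1}$. Let $l=jJ$ be the least multiple of $J$ exceeding $k$, and let $e_i$ be the unit vector corresponding to $x_i$. The gradient of the second term lies in $E_k+\gamma e_l$, where $\gamma=\psi'(-u_{j-1})$.

For $k<i<l$, we have $w_i=0$ and $2^{l-i}|\gamma|\le2^{-J}\le1/J$. The last term of $F$ therefore allows us to add the vector
\[
\gamma\sum_{k<i<l}2^{l-i}\big(e_i-\tfrac12e_{i+1}\big) ~=~ \gamma2^{l-k-1}e_{k+1}-\gamma e_l ,
\]
which moves the subgradient into $E_{k+1}$.
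\finpf

An oracle need not return this particular subgradient, so we make the chain robust. Set $s=2^{-n-1}\delta$.

\begin{lem}[A robust chain] \label{robust}
There exist a convex semi-algebraic function $G$, functions $G_k\le G$ for $0\le k<n$, and a number $\ell>0$, with the following properties.
\begin{enumerate}
\item[{\rm (i)}] $F\le G\le F+s^2/2$, and $G=F$ within distance $s$ of $\M_0$.
\item[{\rm (ii)}] $G_k$ depends only on the coordinates of index at most $k+1$.
\item[{\rm (iii)}] If $|p|\le3$ and $d_{E_k}(p)\le\ell$, then $G=G_k$ near $p$.
\end{enumerate}
\end{lem}

\pf
Let $F_n=F$, and for $k<n$ define
\[
F_k(p) ~=~ \sup\{F(p')+\ip{g}{p-p'} : p'\in E_k,~g\in\partial F(p')\cap E_{k+1}\}.
\]
This convex semi-algebraic function depends only on the coordinates of index at most $k+1$. By strong convexity, $F_k\le F-\frac12d_{E_k}^2$. By Lemma \ref{chain}, $F_k$ is finite, hence continuous, and equals $F$ on $E_k$. With $\eta=s^2/(2n)$, set
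\[
G_k ~=~ \max_{0\le j\le k}\big(F_j+(n-j)\eta\big), \qquad G=G_n .
\]
On $\M_0$ we have $y_n=2s$. Points within $s$ of $\M_0$ are therefore at distance at least $s$ from each $E_k$ with $k<n$, and (i) follows. Property (ii) is clear. By compactness, for small $\ell$ the points in (iii) satisfy $F_k(p)>F(p)-\eta$. Near such a point, the term of index $k$ exceeds all later terms.
\finpf

\noindent{\bf Proof of Theorem \ref{lower}\ \ }
For a linear isometry $Q\colon\R^{2n}\to\X$, define
\[
f(z) ~=~ \max\big\{\tfrac12|z|^2+G(Q^*z),~C(|z|^2-4)\big\}.
\]
Since $\frac1J\sum_i|w_i|\le|W|$, the first term lies between zero and an absolute multiple of $1+|z|^2$. It attains the maximum on $B_2(0)$. We choose the absolute constant $C\ge1$ so that the second term is strictly larger when $|z|\ge3$. The function $f$ is semi-algebraic and $1$-strongly convex.

\medskip\noindent{\em Conditioning.}
Let $\M=\{z:Q^*z\in\M_0\}$, with tangent projection $T$. Writing $p=Q^*z$, set
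\[
q(z) ~=~ \tfrac12|z|^2+\tfrac12|p|^2+\sum_j\psi(u_j-u_{j-1}).
\]
Then $I\preceq\nabla^2q\preceq6I$ and $|\nabla q(0)|=\delta$, and $f=q$ on $\M\cap B_2(0)$. Let $\bar z$ minimize $q$ over $\M$. Comparison with the point of $\M_0$ having $x=0$ gives $q(\bar z)\le\delta^2$, so $|\bar z|\le2\delta$. On $B_1(\bar z)$ we thus have $|\nabla q|\le7$, and hence
\[
f(z) ~\ge~ q(z)+8d_\M(z) ~\ge~ f(P(z))+d_\M(z).
\]
Therefore $\bar z$ minimizes $f$, and convexity gives condition (ii) of Definition \ref{conditioned}. Condition (i) follows from strong convexity and the bound on $f$ over $B_2(0)$. The Hessian bounds give (iv), and (v) is trivial because $\M$ is affine.

For (iii), let $z\in B_1(\bar z)$ and $g\in\partial f(z)$. The residuals are constant in directions tangent to $\M$. If $d_\M(z)<s$, then Lemma \ref{robust}(i) gives $Tg=T\nabla q(z)$. Otherwise, it shows that each unit tangent vector $e$ satisfies
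\[
s\ip{g}{e} ~\le~ f(z+se)-f(z) ~\le~ q(z+se)-q(z)+\tfrac12s^2 ~\le~ s\ip{\nabla q(z)}{e}+4s^2 .
\]
In either case $|Tg-T\nabla q(z)|\le4d_\M(z)$, so (iii) holds with constant $10$.

\medskip\noindent{\em The last coordinate.}
On $\M_0$, the vector $y$ is fixed, the variables $u_j$ are free, and $|x|^2=c\sum_{j\ge1}u_j^2$ with $1\le c\le\frac43$. At $Q^*\bar z$, the numbers $t_j=\psi'(u_{j-1}-u_j)$ and $t_{J+1}=0$ therefore satisfy
\[
t_j ~=~ 2cu_j+t_{j+1} \qquad (1\le j\le J).
\]
Let $b_j=\max\{|u_j|,|t_{j+1}|\}$. If $b_j<\delta/5$, then $|t_j|\le4b_j<\delta$, so $u_{j-1}=u_j+t_j$ and $b_{j-1}\le5b_j$. Were $|u_J|<5^{-J}\delta$, backward induction would give $|u_0|<\delta$, which is false. Thus $Q^*\bar z$ has $|x_n|\ge20^{-J}$.

\medskip\noindent{\em The rotation.}
We can suppose that $\ell\le20^{-J}/2$. Fix the internal randomness of the method, and choose $Q$ uniformly at random. Generate queries $z_1,\ldots,z_n$ by answering the $k$th as if $G$ were replaced by $G_{k-1}$. By Lemma \ref{robust}(ii), $z_k$ depends only on the columns of $Q$ whose coordinates have index less than $k$. Given those columns, each remaining column is uniformly distributed on the unit sphere of a subspace of dimension at least $\dim\X-2n$. By Markov's inequality, outside an event of probability at most
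\[
\frac{18n^2}{\ell^2(\dim\X-2n)},
\]
each $k$ satisfies either $|z_k|>3$ or $d_{E_{k-1}}(Q^*z_k)\le\ell$. In that case the modified function agrees with $f$ near $z_k$, so by induction these are the true queries. Each is at distance at least $20^{-J}/2$ from $\bar z$, and strong convexity gives the stated error. For large $\dim\X$, averaging over the internal randomness yields one isometry $Q$ with the required property.
\finpf

\appendix
\section{Appendix: Proof of Theorem \ref{threshold}(i)} \label{app}
We apply geometric restarts with ratio $\rho\ge1$ to Example \ref{example}, writing $\nabla f_i=(A_iu,b_i)$ as before. Give each run its own independent sequence of draws, called its {\em seed}. For a run with step size $\delta$, set
\[
x=\delta(\eta,\xi), \qquad \gamma=\delta^{1/10}, \qquad n=\Big\lceil\sqrt{\log(1/\delta)}\Big\rceil .
\]
Call $x$ {\em clear} if both $\eta$ and $\xi$ are at distance at least $\gamma$ from the $1$-periodic set
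\[
Y ~=~ \tfrac18\Z\cup(\pm\tfrac\rho2+\Z).
\]
We show that runs from clear points are cheap, and then that all runs probably begin at clear points.

\medskip\noindent{\em One run.}
Consider the first $n$ samples of a search at a point $x=O(\delta)$, with $\eta$ and $\xi$ at distance at least $\gamma/2$ from $Y$. The sign of $\xi$ determines the active piece $f_i$. Each threshold below is exact up to $O(\delta)$.

Before the crossing, $|m|=2+O(\delta)$ and $d=(0,-{\rm sgn}\,\xi)+O(\delta)$, so
\[
f(x+\delta d)-f(x) ~=~ 2\delta\big(\big||\xi|-1\big|-|\xi|\big)+O(\delta^2).
\]
The method takes a step at once if $|\xi|>\frac58$. Otherwise it samples until the crossing, which occurs when $t>|\xi|$.

After the crossing, $m=(2u,0)+O(\delta^2)$. This estimate persists, as in the proof of Lemma \ref{lattice}. The run stops if $|\eta|<\rho/2$. Otherwise $d=(-{\rm sgn}\,\eta,0)+O(\delta)$, and $f=f_i$ along the whole segment $[x,x+\delta d]$. Let $s$ be the latest draw since the crossing that changed $m$, with $s=0$ if there is none. The orthogonality at the latest update, and the fact that $f_i$ is quadratic, give
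\[
\ip{\nabla f_i(x+t\delta d)}{d} ~=~ -|m|+A_i(t-s)\delta+O(\delta^2) \qquad (0\le t\le1).
\]
The descent test thus succeeds when $A_i(\frac12-s)<\frac32|\eta|$. For $i=2$ it succeeds at once. For $i=1$ it succeeds when $s>\frac12-\frac14|\eta|$, and until then a sample changes $m$ when $t>s$. In particular, every draw $t>\frac34$ produces a crossing or a step.

A run from a clear point therefore takes normal steps until $|\xi|<\frac58$. It then takes tangential steps, each replacing $|\eta|$ by $\big||\eta|-1\big|+O(\delta)$, until $|\eta|<\rho/2$. Because $\rho\ge1$, the number of steps is bounded. Each changes $(\eta,\xi)$ by an integer vector plus $O(\delta)$, so the margin $\gamma/2$ is preserved. Hence, for a constant $B$, the run has at most $B$ searches, and it stops within $n$ samples if at least $B$ of its first $n$ draws exceed $\frac34$.

Call a run {\em regular} if it begins at a clear point, stops within $n$ samples, and each draw is at distance at least $\gamma$ from the current values of $|\xi|$, $s$ and $\frac12-\frac14|\eta|$. Given a clear start, the probability of irregularity is $O(n\gamma+e^{-cn})$ for some $c>0$. The cost of a regular run is at most $B$ plus the position of the $B$th entry exceeding $\frac34$ in its seed. These bounds are independent and identically distributed, with finite mean. By the strong law of large numbers, almost surely on the event that all runs are regular, the first $r$ runs cost $O(r)$ calls. They end with error $O(\delta_r)$, so the convergence is linear.

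\medskip\noindent{\em Two runs.}
Consider two regular runs with the same step size and seed, beginning a distance $h\le3\delta^{3/2}$ apart. We claim that their total displacements differ by at most $\delta^{1/2}h$.

While they make the same decisions, each call updates $(x,m,d)$ by formulas with a bounded Lipschitz constant $C$. Indeed, before a crossing we have $|m|\ge2$, and an update selects the smaller in size of two first components of the same sign. From the crossing onward, an update that changes $m$ projects zero onto the line through $m$ and $g$, where $|g-m|\ge1$, and $d$ is a unit normal to that line. The two states thus differ by at most $C^{n+B}h=\delta^{-o(1)}h$. The resulting differences in $(\eta,\xi)$ are $o(\gamma)$, whereas each decision has margin at least a fixed multiple of $\gamma$. By induction, the decisions always agree. The displacements then differ by at most $B\delta C^{n+B}h\le\delta^{1/2}h$, as claimed.

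\medskip\noindent{\em All runs.}
Fix all the seeds and an index $r$, and let $j\le r$ be the least index with $\delta_j\le\delta_r^{2/3}$. Cover $B_{\delta_0}(0)$ by squares of side $\delta_r$, with total area $O(\delta_0^2)$. In one square, let $S$ be the set of starting points for which the runs before $r$ are regular, but run $r$ does not begin at a clear point. For $x\in S$, let $\Psi(x)$ be the point where run $j$ begins. Since $\delta_r<\delta_i^{3/2}$ for $i<j$, repeated use of the claim gives
\[
\tfrac12|x-x'| ~\le~ |\Psi(x)-\Psi(x')| ~\le~ 2|x-x'| \qquad (x,x'\in S).
\]
The total displacement in runs $j,\ldots,r-1$ lies within $O(\delta_j^2)=O(\delta_r^{4/3})$ of $\delta_r\Z^2$. Each point of $\Psi(S)$ therefore has a coordinate within $2\gamma_r\delta_r$ of $\delta_rY$. Since $\Psi(S)$ has diameter at most $3\delta_r$, its area is $O(\gamma_r\delta_r^2)$. The same holds for $S$, because $\Psi^{-1}$ is $2$-Lipschitz.

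Now sum over the squares and average over the seeds. The probability that some run is irregular is at most a constant multiple of
\[
\sum_{r\ge0}\big(n_r\gamma_r+e^{-cn_r}\big),
\]
which tends to zero with $\delta_0$. This completes the proof.

\end{document}
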